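# Time Oblivious Sampling from Groups of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampler is time oblivious if its running time is independent of its output. Ben Dov, David, Naor and Tzalik showed that on every level of its tree of coin flips, such a sampler halts at a number of nodes divisible by the common denominator of the output probabilities. We ask whether the sampler has to know this denominator. Our setting is exact uniform sampling from a black-box group, given $k$ generators and an upper bound $2^n$ on the order. Computing the order can take exponential time, and we show that it is not needed.

(1) Abelian groups can be sampled time obliviously in expected polynomial time. For a cyclic group given by one generator, an attempt that fails with probability at most $2^{-\lambda}$ takes $4n+\lambda$ coin flips, two exponentiations and one comparison. Solvable groups can also be sampled in expected polynomial time, given an advice string that depends only on $k$ and $n$.

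(2) Arbitrary finite groups can be sampled time obliviously with an expected polynomial number of coin flips and group operations, when local computation is not charged. In this model, for $k,n\ge2$, the optimal number of coin flips plus identity tests is $\Theta(kn+n^2\min\{k,n\})$. Exact sampling that may leak through its running time needs only $O(n+\log k)$ in expectation.

## 1 Introduction

Many protocols hide a secret by multiplying it by a uniformly random group element. The mask should be exactly uniform, and the time spent producing it should say nothing about it. Ben Dov, David, Naor and Tzalik [8] formalized the second requirement as *time obliviousness*. They proved that a distribution can be sampled this way from fair coins exactly when it has finite support and rational probabilities. Their optimal sampler is organized around the least common denominator $q$ of the probabilities, for a good reason: on each level of the tree of coin flips, the number of halting nodes must be a multiple of $q$ [8, Lemma 2.6].

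For the uniform distribution on a group, $q$ is the order of the group. In RSA groups, class groups and matrix groups, this is a number we may be unable to compute. One could arrange for the count to be a multiple of every possible order up to $2^n$, but this takes $\Omega(2^n)$ coins [8, Lemma A.3]. So we ask:

> *Can an efficient time oblivious sampler do without knowing $q$?*

We show that for groups it can, and we determine the cost.

### 1.1 A Short History of Random Generation in Groups

Babai and Szemerédi [7] introduced black-box groups, and showed that finding the order can require exponentially many queries even for abelian groups. Babai [5] showed that *nearly* uniform elements can nevertheless be generated in polynomial time. Cooperman [9] and Dixon [11] gave faster algorithms. Kanai, Miyamoto, Nuida and Shinagawa [18] obtain exactly uniform elements of a solvable group as products of random elements of cyclic subgroups. Their method assumes that these subgroups and their orders are known.

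Zero-knowledge proofs show the same gap between nearly and exactly uniform. Exact samplers give perfect zero knowledge, as in Tompa and Woll [23]. For black-box groups, the nearly uniform sampler gives statistical zero knowledge, as in Arvind and Das [3].

### 1.2 Known Ways to Remove the Bias

The closest general result is due to Göbel, Liu, Manurangsi and Pappik [14]. They run an approximate sampler almost always, and with exponentially small probability they repair its bias by brute force. The output is exact and the expected time is polynomial. The sampler is not time oblivious, since an observer who sees a fast run knows that the output came from the biased distribution.

What we need instead is a procedure that runs in fixed time, may report failure, and is exact when it succeeds. This is the notion of uniform generation of Jerrum, Valiant and Vazirani [17], and it is closely related to Fill's interruptible sampling [13]. Whether approximate samplers can be upgraded to this notion in general is raised as a question in [14]. To our knowledge, no polynomial bound was known even for a cyclic group of unknown order.

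### 1.3 Our Contributions and Technical Overview

The sampler receives $k$ generators and a bound $2^n$ on the order. Its *cost* is the number of coin flips plus the number of identity tests. An *attempt* executes a fixed sequence of instructions and either fails or returns an exactly uniform element. Repeating an attempt until it succeeds is time oblivious.

Section 2 gives computationally efficient algorithms. The basic case is the following.

▶ **Theorem 2.5.** *For cyclic groups $\langle g\rangle$ of order at most $2^n$ there is a polynomial time attempt that fails with probability at most $2^{-\lambda}$ and uses $4n+\lambda$ coins, $O(n+\lambda)$ group operations and one identity test.*

The attempt almost always returns $g^v$ for a large random $v$. With small probability it *guesses* the order and applies the correction that this order calls for. A correct guess is exponentially unlikely, but the bias to be corrected is smaller still. One test cannot distinguish the order from its multiples, so wrong guesses are accepted too. We make their effects cancel by inclusion–exclusion. The negative terms cause no difficulty, because removing one copy of an element has the same effect on uniformity as adding one copy of every other element.

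The theorem extends to abelian groups (Corollary 2.8), and to solvable groups with advice (Theorem 2.9).

Section 3 treats all finite groups. As in [8], deterministic local computation is not charged there. Put
$$\Lambda(k,n)=kn+n^2\min\{k,n\}.$$

▶ **Theorem 3.5.** *With unrestricted local computation, there is an attempt for all $k$-generated groups of order at most $2^n$ that fails with probability at most $2^{-\lambda}$ and uses $O(\Lambda+\lambda)$ coins, $O(\Lambda)$ identity tests and $\mathrm{poly}(k,n,\lambda)$ group operations.*

Here the sampler guesses the whole group, and $\Lambda$ is, up to a constant factor, the logarithm of the number of possible guesses. This cost cannot be improved.

▶ **Theorem 3.8.** *Let $k,n\ge2$. Every time oblivious sampler for the $k$-generated solvable groups of order at most $2^n$ has an input on which every run costs $\Omega(\Lambda)$. For abelian groups the same holds with $\Omega(kn)$.*

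The proof turns time obliviousness into orthogonality relations between irreducible characters of the free group, and then bounds the rank of the resulting matrix. Exactness alone is much cheaper: it can be had at expected cost $O(n+\log k)$ (Proposition 3.10). For two generators, hiding the output from the clock therefore raises the cost from $O(n)$ to $\Theta(n^2)$.

Appendix A applies Theorem 2.5 to give a perfect zero-knowledge proof, with a strict polynomial time simulator, for membership in abelian matrix groups over $\mathbb Z_Q$.

Several ingredients are borrowed. The rare correcting branch follows [14], and the chain formula is Hall's [16]. Signed counting for black-box groups appears in Arvind and Vinodchandran [4]. Aaronson and Kuperberg [1] used the scarcity of finite groups to obtain short witnesses that are checked with few queries. Our lower bound combines an orthogonality argument in the style of Delsarte [10] with the rank method of Mehlhorn and Schmidt [21].

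## 2 Sampling Without the Order: Definitions and Efficient Algorithms

### 2.1 Preliminaries, Notation and Definitions

Logarithms are binary. Let $F$ be the free group on $x_1,\dots,x_k$. A group with an ordered list of $k$ generators is the same as a quotient $G=F/R_G$, and we identify two such groups only when their kernels are equal. Let $\mathcal G(k,n)$ be the finite set of these quotients of order at most $2^n$. For $w\in F$ we write $w_G$ for its image in $G$. We write $K\preceq H$ if $R_H\subseteq R_K$, that is, if $K$ is a quotient of $H$ in a way that respects the generators.

A *sampler* knows $k$ and $n$, and starts with registers holding the generators and $1$. It has three kinds of instructions:

- flip a fair coin;
- perform a group operation $(x,y)\mapsto xy^{-1}$, storing the result in a new register;
- test whether a register holds $1$.

It chooses each instruction from the coins and test answers seen so far, and finally outputs a register. Every register thus holds the value of a word known to the sampler. A *straight-line program* is a fixed sequence of group operations.

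The *trace* of a run lists the kinds of the instructions executed, together with the test answers. The *cost* is the number of coins plus the number of tests. Tests must be charged, since otherwise the sampler could list the group for free.

▶ **Definition 2.1.** *A sampler is **time oblivious** for a class of groups if, on each $G$ in the class, it halts with probability one and its output is uniform on $G$ and independent of the trace.*

In particular the output is independent of the number of coins, which is the requirement in [8]. Our lower bound will need independence from only a single clock.

▶ **Definition 2.2.** *An **attempt** for a class is a procedure that always executes the same sequence of kinds of instructions and returns $\bot$ or a group element. It returns an element only if all its tests answered "yes". On each $G$ in the class, it returns all elements of $G$ with the same positive probability.*

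▶ **Observation 2.3.** *Repeating an attempt until it succeeds is a time oblivious sampler. If the attempt fails with probability at most $2^{-\lambda}$, then with probability at least $1-2^{-\lambda}$ the trace is one fixed string that does not depend on the input.*

**Proof.** The trace is determined by the failed attempts, and these are independent of the value returned by the successful one. ◀

If the local computation of an attempt takes polynomial time, it can be carried out by a fixed circuit of polynomial size. Given fixed time group operations, the observation then applies to the full running time.

For $x\in G$ let $\delta_x$ be the indicator function of $x$. For functions on $G$ we write $f\equiv f'$ if $f-f'$ is constant. To prove that an attempt is uniform we show that $f\equiv0$, where $f(x)$ counts the random choices leading to output $x$.

In a finite partial order, a *chain from $H$* is a sequence $H=H_0\succ H_1\succ\dots\succ H_j$ with $j\ge0$.

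▶ **Lemma 2.4** (Hall [16])**.** *For any $G$ and $H$, the sum of $(-1)^j$ over the chains from $H$ with $H_j\succeq G$ is $1$ if $G=H$, and $0$ otherwise.*

**Proof.** If $G\not\preceq H$ there is no such chain, and if $G=H$ the only one is $(H)$. If $G\prec H$, appending $G$ is a sign-reversing bijection from the chains that do not end in $G$ to those that do. ◀

### 2.2 Cyclic Groups

Order the integers $1,\dots,2^n$ by divisibility. A chain is then a sequence $N_0,\dots,N_j$ in which each term is a proper divisor of the previous one.

We encode a chain in $3n$ bits. The first $n$ bits hold $N_j-1$. The next $n$ bits hold the binary expansions of the ratios $N_{i-1}/N_i\ge2$, with their leading ones deleted, concatenated and padded with zeros. They fit because the product of the ratios is at most $2^n$. The last $n$ bits mark where each expansion ends. This encoding is injective, and valid encodings can be recognized and decoded in polynomial time.

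**Algorithm 1** Cyclic$(g,n,\lambda)$.

1. Set $m=4n+\lambda$ and $M=2^m-2^{4n}$. Draw $v$ uniformly from $\{0,\dots,2^m-1\}$.
2. If $v<M$, return $g^v$.
3. Read the $4n$ bits of $v-M$ as a chain $N_0,\dots,N_j$ and an $n$-bit integer $e$. If the encoding is invalid or $e\ge N_0$, return $\bot$.
4. Set $r=M\bmod N_0$. If $j$ is even and $e<r$, or $j$ is odd and $e\ge r$, return $\bot$.
5. If $g^{N_j}=1$, return $g^e$. Otherwise return $\bot$.

Every branch is implemented by two exponentiations with $m$-bit exponents and one test. A dummy exponent $0$ is used where necessary.

▶ **Theorem 2.5.** *For cyclic groups $\langle g\rangle$ of order at most $2^n$ there is a polynomial time attempt that fails with probability at most $2^{-\lambda}$ and uses $4n+\lambda$ coins, $O(n+\lambda)$ group operations and one identity test.*

**Proof.** We use Algorithm 1, with $\lambda\ge1$. It can fail only if $v\ge M$, which has probability $2^{-\lambda}$. The resource bounds are immediate, so it remains to prove uniformity.

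Let $N$ be the order of $g$, and put $[a,b)=\sum_{a\le e<b}\delta_{g^e}$. The values $v<M$ contribute $[0,M)\equiv[0,M\bmod N)$.

A chain contributes only if $N\mid N_j$. In that case $N\mid N_0$, so $[0,N_0)\equiv0$. If $j$ is even, the chain contributes $[r,N_0)\equiv-[0,r)$. If $j$ is odd, it contributes $[0,r)$. The total contribution of Step 5 is therefore
$$\equiv-\sum_{N_0\le2^n}\ [0,M\bmod N_0)\sum_{\substack{\text{chains from }N_0\\ N\mid N_j}}(-1)^j\;=\;-[0,M\bmod N),$$
by Lemma 2.4. The two contributions cancel. ◀

▶ **Example 2.6.** The cancellation works for any $M$, so take $M=5$ and $n=2$, and let $g$ have order $2$. Step 2 produces the elements $(1,g)$ with multiplicities $(3,2)$. The chains that pass the test are $(2)$, $(4)$ and $(4,2)$. They contribute $(0,1)$, $(1,2)$ and $(1,0)$, for a total of $(5,5)$.

The number of successful values of $v$ is a multiple of $N$, as [8] requires, although the algorithm does not compute $N$. The test matters only on a $2^{-\lambda}$ fraction of the runs. Still, the argument of [8, Lemma A.3] shows that it cannot be removed.

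▷ **Claim 2.7.** Suppose the number of coins used by a time oblivious sampler has the same distribution on all cyclic groups of order at most $2^n$, as it does if the sampler makes no tests. Then this number is always $\Omega(2^n)$.

*Proof.* Let $t$ be its least value, attained with probability $p$. On each group, exactly $p2^t$ coin strings of length $t$ halt, and they are divided equally among the elements. Hence $2^t\ge\mathrm{lcm}(1,\dots,2^n)=2^{\Omega(2^n)}$. ◁

So an efficient sampler can hide its output perfectly, but it can hide its input only statistically, as in Observation 2.3.

### 2.3 Abelian and Solvable Groups

▶ **Corollary 2.8.** *The abelian groups in $\mathcal G(k,n)$ have a polynomial time attempt that fails with probability at most $2^{-\lambda}$. They also have a time oblivious sampler with expected polynomial time and expected cost $O(kn)$.*

**Proof.** If $g_1,\dots,g_k$ are the generators, multiplication $\langle g_1\rangle\times\dots\times\langle g_k\rangle\to G$ is a surjective homomorphism. It therefore maps the uniform distribution to the uniform distribution.

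For the first statement, run Algorithm 1 on each generator with parameter $\lambda+\lceil\log k\rceil$, and return the product if all runs succeed. For the second, repeat Algorithm 1 with $\lambda=1$ on each generator until it succeeds, and return the product. ◀

For a solvable group we need generators for the terms of the derived series. The standard procedure for finding them [6] errs with small probability, which would spoil exactness. However, one outcome of the procedure can serve all solvable groups at once, by a union bound in the style of Adleman [2].

▶ **Theorem 2.9.** *There is a randomized setup algorithm that, given only $k,n,\lambda$, outputs an advice string in polynomial time. With probability at least $1-2^{-\lambda}$, this string gives a polynomial time attempt that is valid for all solvable groups in $\mathcal G(k,n)$ and fails with probability at most $2^{-\lambda}$.*

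**Proof.** See Appendix B. ◀

Once a good string is fixed, every sample from every such group is exactly uniform. We do not claim that good strings can be recognized efficiently.

## 3 Arbitrary Finite Groups and the Cost of Obliviousness

In this section local computation is free. We count coins, tests and group operations.

### 3.1 A Sampler for All Groups

We use two published results.

▶ **Fact 3.1** (Pyber [22], Lubotzky [20])**.** *There is an absolute constant $C$ such that, up to isomorphism, there are at most $2^{Cn^3}$ groups of order at most $2^n$, and at most $2^{Ckn^2}$ of them can be generated by $k$ elements.*

Both bounds rely on the classification of finite simple groups. Each group has at most $2^{kn}$ lists of $k$ generators, so
$$a:=\lceil\log|\mathcal G(k,n)|\rceil=O(\Lambda).$$

▶ **Fact 3.2** (Babai [5])**.** *For all $k,n$ and $\varepsilon>0$ there is a distribution on straight-line programs of length $\mathrm{poly}(k,n,\log(1/\varepsilon))$ whose output word $w$ has the following property. For every $G\in\mathcal G(k,n)$, the element $w_G$ is within total variation distance $\varepsilon$ of uniform.*

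This is Babai's algorithm run with the order bound $\max\{2^n,2/\varepsilon\}$. The algorithm only multiplies and inverts, so the program it executes does not depend on $G$.

First we fix a nearly uniform generator that works for all groups simultaneously. Given words $w_1,\dots,w_m$ and $e\in\{0,1\}^m$, put $W(e)=w_1^{e_1}\cdots w_m^{e_m}$. Let $\nu_H(x)$ be the number of $e$ with $W(e)_H=x$.

▶ **Lemma 3.3.** *For every $m$ there are words $w_1,\dots,w_m$, computed by a straight-line program of length $\mathrm{poly}(k,n,m)$, such that for all $H\in\mathcal G(k,n)$ and $x\in H$,*
$$\big|\nu_H(x)-2^m/|H|\big|\le\Delta:=2^{1+(a+m)/2}.$$

**Proof.** We use the second moment argument of Erdős and Rényi [12]. Fix $H$, and suppose first that the values of the $w_i$ in $H$ are independent and uniform. For $e\ne e'$, some $w_i$ occurs in exactly one of $W(e)$ and $W(e')$, so they agree in $H$ with probability $1/|H|$. Hence
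$$\mathbb E\sum_x\Big(\nu_H(x)-\frac{2^m}{|H|}\Big)^2=2^m+\frac{2^m(2^m-1)}{|H|}-\frac{4^m}{|H|}\le2^m.$$
By Markov's inequality, the sum exceeds $\Delta^2$ with probability at most $2^{-a}/4$.

Now draw the $w_i$ independently from Fact 3.2 with $\varepsilon=2^{-a}/(4m)$. The probability grows to at most $2^{-a}/2$. A union bound over $H$ finishes the proof. ◀

Next we need to check a guess. A short presentation of the guessed group would do, but less is enough: the relations only have to rule out the other groups in $\mathcal G(k,n)$.

▶ **Lemma 3.4.** *For each $K\in\mathcal G(k,n)$ there are the following words, each computed by a straight-line program of length $\mathrm{poly}(k,n)$:*

1. *for each $x\in K$, a word $s_K(x)$ whose value in $K$ is $x$;*
2. *a list $T_K$ of $3a$ words such that, for every $G\in\mathcal G(k,n)$, they are all trivial in $G$ if and only if $G\preceq K$.*

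**Proof.** Draw $w$ from Fact 3.2 for the class $\mathcal G(k,2n)$, with $\varepsilon=2^{-n-2}$. Each $x\in K$ equals $w_K$ with probability at least $2^{-n}-\varepsilon>0$. This gives Part 1.

For Part 2, let $u=w\cdot s_K(w_K)^{-1}$. This word is trivial in $K$, and hence in every $G\preceq K$.

Suppose $G\not\preceq K$, and let $P=F/(R_K\cap R_G)$. Then $P$ embeds in $K\times G$, so $|P|\le2^{2n}$. The map $P\to K$ has a nontrivial kernel, so $|P|\ge2|K|$. If $u_G=1$, then $w_P$ is one of the $|K|$ elements $s_K(x)_P$. This has probability at most $1/2+\varepsilon\le3/4$.

So $3a$ independent copies of $u$ are all trivial in $G$ with probability at most $(27/64)^a<2^{-a}$. A union bound over $G$ shows that a suitable list exists. ◀

▶ **Theorem 3.5.** *With unrestricted local computation, there is an attempt for all $k$-generated groups of order at most $2^n$ that fails with probability at most $2^{-\lambda}$ and uses $O(\Lambda+\lambda)$ coins, $O(\Lambda)$ identity tests and $\mathrm{poly}(k,n,\lambda)$ group operations.*

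**Proof.** Apply Lemma 3.3 with
$$m=3a+2n^2+6n+2\lambda+6.$$
Define the *deficit* of $x\in H$ to be $d_H(x)=\max_y\nu_H(y)-\nu_H(x)$. It is an integer between $0$ and $2\Delta$.

*The table.* A *ticket* is a pair $(T,w)$ consisting of a list of words and one further word. To execute it, test the words of $T$, return the value of $w$ if all are trivial, and otherwise return $\bot$. The table contains two kinds of tickets.

- *Main tickets.* There is one ticket $(\emptyset,W(e))$ for each $e\in\{0,1\}^m$.
- *Correction tickets.* For each chain $H=H_0\succ\dots\succ H_j=K$ in $\mathcal G(k,n)$ and each $x\in H$, there are $d_H(x)$ copies of the following:
  - if $j$ is even, the ticket $(T_K,s_H(x))$;
  - if $j$ is odd, all the tickets $(T_K,s_H(x)s_K(z))$ with $z\in K\setminus\{1\}$.

The attempt executes a uniformly random ticket. We pad all tickets to the same polynomial number of operations, followed by $3a$ tests, using the empty word for dummy tests.

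*Uniformity.* Fix the input $G$. The main tickets contribute $\nu_G$. For each $H$ define the function
$$D_H=\sum_{x\in H}d_H(x)\,\delta_{s_H(x)_G}$$
on $G$, and note that $D_G=d_G$.

The tickets of a chain ending in $K$ pass their tests exactly when $G\preceq K$. Suppose they pass. If $j$ is even, they contribute $D_H$. If $j$ is odd, we use the fact that $z\mapsto s_K(z)_G$ is the quotient map $K\to G$. It takes all values equally often and sends $1$ to $1$. So for every $y\in G$,
$$\sum_{z\in K\setminus\{1\}}\delta_{y\,s_K(z)_G}\equiv-\delta_y,$$
and the contribution of the chain is $\equiv-D_H$.

By Lemma 2.4, the correction tickets contribute in total
$$\equiv\sum_HD_H\sum_{\substack{\text{chains from }H\\ H_j\succeq G}}(-1)^j=d_G.$$
The function $\nu_G+d_G$ is constant, as required.

*Size of the table.* A chain from $H$ corresponds to a strictly increasing sequence of nontrivial normal subgroups of $H$. Adding a generator to a subgroup that does not contain it at least doubles the order. So there is a list of $n$ elements of $H$ such that each subgroup in the sequence is generated by a prefix of the list. The list and the set of prefix lengths determine the chain, so there are at most $2^{n^2+n}$ chains from $H$.

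The number of correction tickets is therefore at most
$$2^a\cdot2^{n^2+n}\cdot2^n\cdot2\Delta\cdot2^n=2^{m-\lambda-1}.$$
Only correction tickets can fail, and one is chosen with probability at most $2^{-\lambda-1}$.

The table has $Z\le2^{m+1}$ tickets. To choose one, draw an integer $v$ with $m+\lambda+2$ bits. Return $\bot$, after executing a dummy ticket, if $v$ lies in the last incomplete block of $Z$ consecutive integers. Otherwise use ticket $v\bmod Z$. This adds at most $2^{-\lambda-1}$ to the failure probability, and $m=O(\Lambda+\lambda)$. ◀

The table has size $2^{\mathrm{poly}(k,n,\lambda)}$ and can be built by exhaustive search. It does not depend on the input group.

### 3.2 A Matching Lower Bound

A *clock* is an integer-valued function $\tau$ of the trace that is at least the cost. Examples are the cost itself and the total number of instructions.

▶ **Lemma 3.6.** *Let $\rho_1,\dots,\rho_I$ be pairwise inequivalent irreducible complex representations of $F$ with finite images, and put $P_{ij}=F/(\ker\rho_i\cap\ker\rho_j)$. Suppose that on every $P_{ij}$ the output of a sampler is uniform and independent of a clock $\tau$. If $T$ is an integer with $\mathbb P[\tau\le T]>0$ on every $P_{ii}$, then $I\le3^T$.*

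**Proof.** Let $\chi_i$ be the character of $\rho_i$ and let $w$ be the output word. Define an $I\times I$ matrix by
$$\Phi(i,j)=\mathbb E\big[\mathbb 1_{\tau\le T}\,\chi_i(w)\overline{\chi_j(w)}\big],$$
where the sampler runs on $P_{ij}$. Conditioned on $\tau\le T$, the output is uniform on $P_{ij}$. Both $\rho_i$ and $\rho_j$ are irreducible representations of this group. By orthogonality of characters, $\Phi$ is diagonal with positive diagonal entries. Its rank is $I$.

Now view the sampler as a binary tree whose internal nodes are coin flips and tests. For a node $v$, let $B_v(i,j)$ be the probability of reaching $v$ on input $P_{ij}$. At the root this is the all-ones matrix, which has rank one. There are two kinds of internal nodes.

- At a coin flip, both children have the matrix $B_v/2$.
- At a test of a word $u$, the answer is "yes" exactly when both $\rho_i(u)$ and $\rho_j(u)$ are the identity. Let $E$ be the diagonal $0/1$ matrix that records, for each $i$, whether $\rho_i(u)$ is the identity. The two children have the matrices $EB_vE$ and $B_v-EB_vE$.

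In both cases the ranks of the two children sum to at most $3\operatorname{rank}B_v$. By induction on $T$, the ranks of $B_\ell$ over all leaves $\ell$ of depth at most $T$ sum to at most $3^T$.

Each leaf $\ell$ has a fixed output word $w_\ell$ and a fixed value of $\tau$, which is at least its depth. Let $C_\ell$ be the diagonal matrix with entries $\chi_i(w_\ell)$. Then
$$\Phi=\sum_{\ell:\ \tau(\ell)\le T}C_\ell B_\ell C_\ell^*,$$
and so $\operatorname{rank}\Phi\le3^T$. ◀

It remains to find many irreducible representations with small images.

▶ **Lemma 3.7.** *Let $k,n\ge2$. The group $F$ has $2^{k\lfloor n/2\rfloor}$ one-dimensional representations with images of order at most $2^{n/2}$. It has $2^{\Omega(\Lambda)}$ pairwise inequivalent irreducible representations with solvable images of order at most $2^{n/2}$.*

**Proof.** See Appendix B. ◀

▶ **Theorem 3.8.** *Let $k,n\ge2$. Every time oblivious sampler for the $k$-generated solvable groups of order at most $2^n$ has an input on which every run costs $\Omega(\Lambda)$. For abelian groups the same holds with $\Omega(kn)$.*

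**Proof.** Take the representations from Lemma 3.7. Each $P_{ij}$ embeds in the product of two of their images. So it is solvable of order at most $2^n$, and it is abelian for the one-dimensional family. Apply Lemma 3.6 with the cost as the clock. On some $P_{ii}$, every run costs at least $\log_3I$. ◀

Together with Theorem 3.5 for $\lambda=1$ and Corollary 2.8, this determines the optimal expected cost for $k,n\ge2$. It is $\Theta(\Lambda)$ for all groups and for solvable groups, and $\Theta(kn)$ for abelian groups.

▶ **Remark 3.9.** The lower bound also holds if the sampler may read bits of the encodings of its registers, with each bit charged like a test. Encode an element of $P_{ij}$ by concatenating fixed-length encodings of its images under $\rho_i$ and $\rho_j$. A bit that is read then depends only on $i$ or only on $j$, so the ranks of the two children sum to at most $2\operatorname{rank}B_v$.

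Finally we check that this cost is caused by obliviousness, rather than by exactness.

▶ **Proposition 3.10.** *With unrestricted local computation, there is a sampler whose output is exactly uniform on every $G\in\mathcal G(k,n)$ and whose expected cost is $O(n+\log k)$.*

**Proof.** See Appendix B. ◀

## 4 Future Work and Open Problems

For arbitrary groups we bounded the number of coins, tests and group operations, but the table in Theorem 3.5 is exponentially large. For abelian groups, and for solvable groups with advice, we avoided the table by reducing to cyclic subgroups.

▶ **Question 1.** *Is there a polynomial time attempt for all black-box groups, perhaps with advice? Can the advice in Theorem 2.9 be removed?*

Theorem 3.8 bounds the sum of two resources. Either of them can be reduced if the other is unlimited.

▶ **Question 2.** *How many coins does an attempt for $\mathcal G(k,n)$ need if it may use any polynomial number of tests and group operations?*

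## A Perfect Zero Knowledge Without the Order

We use the definition of perfect zero knowledge in [15]. The simulator runs in strict polynomial time, fails with probability at most $1/2$, and otherwise reproduces the verifier's view exactly. The prover is computationally unbounded. The protocol below is the standard one for random self-reducible problems [23]; what was missing was the exact sampler.

▶ **Corollary A.1.** *The following problem has a perfect zero-knowledge proof. Given $Q$ in binary and $g_1,\dots,g_k,y\in GL_d(\mathbb Z_Q)$, where the $g_i$ commute, is $y\in G=\langle g_1,\dots,g_k\rangle$?*

The case $d=1$ is membership in a subgroup of $\mathbb Z_Q^*$, where the factorization of $Q$ is not given.

**Proof.** Take $n=d^2\lceil\log Q\rceil$ and the attempt of Corollary 2.8 with $\lambda=2$. It succeeds with some probability $p\ge3/4$. It then produces an exponent vector $e$ for which $g^e=\prod_ig_i^{e_i}$ is uniform on $G$. Let $\mathcal E$ be the distribution of $e$ given success.

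In one round, the prover sends a uniform $h\in G$ and the verifier sends a random bit $b$. The prover answers with $e$ drawn from $\mathcal E$ conditioned on $g^e=hy^b$, and the verifier checks this equation. If $y\in G$ the check always passes. If $y\notin G$, at most one value of $b$ can be answered. Two sequential rounds therefore have soundness error at most $1/4$.

To simulate a round when $y\in G$, choose a random bit $b'$ and run the attempt. If it yields $e$, send $h=g^ey^{-b'}$ to the verifier, and keep the transcript if the reply is $b'$. The element $h$ is uniform and independent of $b'$. So the transcript is kept with probability exactly $p/2$, whatever the verifier's state, and a kept transcript has the real distribution. With four tries per round, the simulator fails with probability at most $2(5/8)^4<1/2$. ◀

## B Missing Proofs

### B.1 Missing Proofs in Section 2

**Proof of Theorem 2.9.** We first count the solvable groups in $\mathcal G(k,n)$. Such a group has a composition series with $l\le n$ factors of prime order. Choose a generator for each factor. The group is determined by the primes and by the normal forms of $l$ powers and $\binom l2$ conjugates of these generators, which is at most $n^2$ elements. There are at most $2^{n^2}$ sequences of primes and at most $2^n$ choices for each normal form. Including the choice of the $k$ generators, there are at most $2^{n^2+n^3+kn}$ solvable groups in $\mathcal G(k,n)$.

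*The setup.* A *random subproduct* of a list keeps each entry independently with probability $1/2$ and multiplies the kept entries in order. Let $\mathrm{Red}(X)$ be a list of $s=4n^3+kn+\lambda$ independent random subproducts of $X$.

Put $L_0=(x_1,\dots,x_k)$. For $i=0,\dots,n-2$, start with the list $X$ of commutators of pairs from $L_i$. Repeat $n$ times the assignment
$$X\leftarrow\mathrm{Red}(X\cup X^{x_1}\cup\dots\cup X^{x_k}),$$
and call the result $L_{i+1}$. The advice is the straight-line program computing $L_0,\dots,L_{n-1}$. It has polynomial length.

*The setup is good for all groups.* Fix a solvable $G\in\mathcal G(k,n)$. A random subproduct of $X$ lies in a given proper subgroup of $\langle X\rangle$ with probability at most $1/2$ [6]. To see this, take the last entry outside the subgroup and fix all the other choices. At most one of the two choices for that entry puts the product in the subgroup.

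The group $G$ has at most $2^{n^2}$ subgroups. So a call to $\mathrm{Red}$ shrinks the subgroup generated in $G$ with probability at most $2^{n^2-s}$. There are fewer than $n^2$ calls. The probability that some call shrinks the subgroup in some solvable $G$ is thus at most
$$n^2\cdot2^{n^2-s}\cdot2^{n^2+n^3+kn}\le2^{-\lambda}.$$

Assume this does not happen. Each assignment then at least doubles the order of $\langle X\rangle$, unless that subgroup is already normal in $G$. After $n$ assignments we have the normal closure of the initial list. By induction, $L_i$ generates the $i$-th derived subgroup $G^{(i)}$. Also $G^{(n)}=1$.

*The attempt.* Run Algorithm 1 on each element of $L_0,\dots,L_{n-1}$. Choose its parameter so that all runs succeed with probability at least $1-2^{-\lambda}$. If they do, return the product of the results in this order.

Let $Y_i$ be the product of the results for $L_i$. Given success, the $Y_i$ are independent. Each $Y_i$ lies in $G^{(i)}$ and is uniform modulo $G^{(i+1)}$, by the argument of Corollary 2.8. By downward induction on $i$, the product $Y_iY_{i+1}\cdots Y_{n-1}$ is uniform on $G^{(i)}$, as in [18]. The case $i=0$ is the theorem. ◀

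### B.2 Missing Proofs in Section 3

**Proof of Lemma 3.7.** For the first statement, send the generators to arbitrary $2^{\lfloor n/2\rfloor}$-th roots of unity. This also proves the second statement when $n$ is bounded. For large $n$, it remains to construct $2^{\Omega(n^2\min\{k,n\})}$ representations.

*A family on $3r+1$ generators.* Let $d=rs$, and split the coordinates of $V=\mathbb F_2^d$ into $s$ blocks of size $r$. Consider the following operators on $\mathbb C^V$:

- $S$ shifts the blocks cyclically;
- $X_i$ translates by the $i$-th basis vector;
- $D_f$ multiplies by $(-1)^{f(v)}$, for a function $f\colon V\to\mathbb F_2$.

For each tuple $f_1,\dots,f_r$ of quadratic forms of the shape $\sum_{i<j}c_{ij}v_iv_j$, send the generators of the free group of rank $3r+1$ to
$$S,\quad X_1,\dots,X_r,\quad D_{v_1},\dots,D_{v_r},\quad D_{f_1},\dots,D_{f_r}.$$

Conjugating by powers of $S$, the first $2r+1$ operators generate all the $X_i$ and all the $D_{v_i}$. A matrix commuting with every $D_{v_i}$ is diagonal, and if it also commutes with every $X_i$ it is scalar. So each representation is irreducible. An intertwiner between two of them commutes with the first $2r+1$ operators, so it is scalar, and the two tuples of forms are equal. We obtain $2^{r\binom d2}$ inequivalent representations.

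To bound the image, let $\mathcal F$ be the span of the affine functions and of all block shifts of $f_1,\dots,f_r$. Its dimension is at most $(d+1)+rs=2d+1$. It is invariant under block shifts. It is also invariant under translations, because translating a quadratic form changes it by an affine function. So the image lies in the solvable group
$$\{D_f:f\in\mathcal F\}\rtimes(V\rtimes\mathbb Z_s),$$
whose order is at most $2^{3d+1}s\le2^{4d}$.

*The case $k\ge4$.* Let $d_0=\lfloor n/8\rfloor$, and take
$$r=\min\{\lfloor(k-1)/3\rfloor,d_0\},\qquad s=\lfloor d_0/r\rfloor.$$
Send any remaining generators to the identity. Then $d_0/2\le d\le d_0$, so the images have order at most $2^{n/2}$. Also $r\binom d2=\Omega(n^2\min\{k,n\})$.

*The cases $k=2,3$.* It suffices to treat $k=2$, since a third generator can be sent to the identity. The free group of rank two has a normal subgroup $U$ of index three, and $U$ is free of rank four. Apply the construction to $U$ with $r=1$ and $d=\lfloor(n-4)/24\rfloor$.

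For each resulting $\rho$, choose an irreducible constituent $\pi$ of the induced representation. The image of the induced representation embeds in $\rho(U)\wr\mathbb Z_3$. So the image of $\pi$ is solvable, of order at most $3\cdot2^{12d}\le2^{n/2}$.

By Frobenius reciprocity, $\rho$ occurs in the restriction of $\pi$ to $U$. By Clifford's theorem, this restriction has at most three inequivalent constituents. So we obtain at least $2^{\binom d2}/3=2^{\Omega(n^2)}$ inequivalent representations $\pi$. ◀

**Proof of Proposition 3.10.** We use the brute force correction of [14]. Put $\gamma=2^{-2n-\lceil\log k\rceil}$ and $\eta=\gamma2^{-n}$. Draw $2^m$ words independently from Fact 3.2 with $\varepsilon=\eta/2$, and let $\mu_G$ be the empirical distribution of their values in $G$.

By Hoeffding's inequality, for each $G$ and $x\in G$,
$$\mathbb P\big[\,|\mu_G(x)-1/|G||>\eta\,\big]\le2\exp(-2^m\eta^2/2).$$
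There are at most $2^{a+n}$ pairs $(G,x)$. So for some $m=O(n+\log k)$ we can fix a list of words for which none of these events occurs. For this list, $\mu_G(x)\le(1+\gamma)/|G|$ for all $G$ and $x$.

With probability $1-\gamma$, the sampler returns the value of a random word from the list. With probability $\gamma$, it lists the Cayley graph of $G$ by breadth-first search, using at most $k2^{2n}$ tests. It now knows $G$ and $\mu_G$, and it samples from
$$\frac1\gamma\Big(\frac1{|G|}-(1-\gamma)\mu_G\Big).$$
This is a probability distribution, because $(1-\gamma)(1+\gamma)\le1$. It can be sampled with at most $n+2$ coins in expectation [19].

The output is exactly uniform. The expected cost is at most
$$\log(1/\gamma)+m+\gamma\,(k2^{2n}+n+2)=O(n+\log k).\qquad◀$$
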